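\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jj}{\hat{\jmath}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Jl}{{\cal J}_{\rm lin}}
\newcommand{\Jn}{{\cal J}_{\rm nl}}
\newcommand{\Je}{{\cal J}_{\rm err}}
\newcommand{\Ht}{{\cal H}_2}

\begin{document}
\title{Size-Independent Error Bounds for Linearized Swing Dynamics in Lossless, Unloaded Power Grids with Uniform Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grid topologies are commonly compared through the $\Ht$ norm of the linearized swing equations. This paper bounds the error of that linearization independently of the number of buses. We consider lossless grids with sinusoidal line flows, fixed voltage magnitudes, zero nominal injections, and the same damping and white-noise intensity at every bus. The graph, susceptances and inertias are arbitrary. Let $\eps$ be the largest variance of an angle difference predicted by the linear model, and suppose $\eps\le 1/9$. When the linear and nonlinear systems are driven by the same noise, the steady-state mean-square difference between their trajectories is at most $(20+6Q)^2\eps$ times the $\Ht$ cost for the consensus and frequency objectives. Here $Q$ is a quality factor bounded in terms of single-bus parameters. The line loss and ranked consensus objectives incur one more factor, the spread of their weights. For arbitrary weights and any $Q$, the nonlinear cost lies between $1-\eps/2$ and $1+9\eps$ times the $\Ht$ cost. Guarantees for linear topology design therefore hold for the nonlinear grid, among topologies that satisfy the bound on $\eps$. Without that bound, we show that the $\Ht$-optimal topology can be worse than another by an arbitrarily large factor.
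\end{abstract}

\section{Introduction}
Random changes in generation and demand keep the phase angles and frequencies of a power grid in constant motion. This motion obeys the swing equations, in which the power on a line is proportional to the sine of the angle across it \cite{kundur}. Most quantitative studies replace the sine by its argument. The grid then becomes a linear system, and its response to ambient noise is measured by an $\Ht$ norm \cite{gayme,coletta}.

Deka, Nagarajan and Backhaus \cite{deka} used this approach to choose the topology of the grid. They showed that, under uniform damping, a broad family of control goals reduces to a weighted sum of effective inverse susceptances, and they proposed design algorithms for radial and meshed networks. Objectives of this form have also been treated by greedy methods \cite{summers}, exact mixed-integer programs \cite{bhela1,bhela2} and rounding of convex relaxations \cite{lauzhou}. These guarantees all concern the linear model. For a fixed network, that model becomes exact as the noise tends to zero, and rare nonlinear excursions have been analyzed in the same limit \cite{demarco,hindes}. Such arguments do not say how small the noise must be in a large network. At a fixed noise level, a sufficiently large grid may have large angles somewhere at nearly all times. A meshed grid may also have many stable equilibria with circulating flows. Neither effect appears in the linear model.

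The closest rigorous work is in statistical mechanics, where the steady-state law of the angles is called the XY model. On periodic cubic lattices, fluctuations are bounded by their linear counterparts \cite{fss}, and in dimension at least three the expansion around the linear model is asymptotic \cite{bflls}. Garban and Spencer \cite{garban} bound angle differences on general domains of these lattices. Disertori and Mihailescu \cite{disertori} obtain a bound on finite graphs that involves effective resistance and a further graph parameter, and apply it to random geometric graphs. Finite resistance to infinity does not by itself imply phase order, even on trees \cite{pemantle}. These results concern the law of the angles at a single time, not trajectories.

This paper shows that one number computed from the linear model controls its error. That number is $\eps$, the largest predicted variance of an angle difference between two buses. We keep the uniform damping and noise of \cite{deka}, and consider a lossless grid with fixed voltages and zero nominal injections, whose linearization is exactly the model of \cite{deka}. For $\eps\le1/9$, which corresponds to a standard deviation of about $19^\circ$, we prove the following on every connected graph.
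\begin{enumerate}
\item \textbf{Trajectories.} Under a common noise, the linear system tracks the nonlinear one in steady state with relative mean-square error $O((1+Q)^2\eps)$, where $Q$ is a quality factor. This holds for all four control goals of \cite{deka}, with an extra factor for the spread of the weights in two of them (Theorem~\ref{thm:track}).
\item \textbf{Costs and tails.} For every pair of buses, the mean-square voltage difference equals its linear prediction up to relative error $9\eps$, and large angles obey an explicit exponential bound. These estimates do not depend on $Q$ (Theorem~\ref{thm:static}).
\item \textbf{Design.} Among topologies that satisfy a common bound $\eps\le\eps_0\le1/9$, any approximation ratio for the linear problem holds for the nonlinear one up to a factor $1+10\eps_0$ (Theorem~\ref{thm:design}).
\end{enumerate}

The proofs use several known tools: Ginibre's duplicated variables \cite{ginibre}, stable polynomials as used to count orientations \cite{csikvari,wagner}, a continuity argument of the kind used with the lace expansion \cite{slade}, and forward-backward martingales \cite{lyonszheng}. The main step applies a phase shift to the \emph{difference} of two independent copies of the grid. This bounds the nonlinear part of the line flows in every direction at once. The bound lets us write the nonlinear grid as the linear one plus two small inputs.

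Section~\ref{sec:form} sets up the model. Section~\ref{sec:static} treats the steady-state law of an angle difference, and Section~\ref{sec:track} treats trajectories. Section~\ref{sec:design} applies the results to topology design. Section~\ref{sec:examples} tests the hypotheses on examples, and Section~\ref{sec:conc} concludes.

\section{Mathematical formulation}
\label{sec:form}
The grid is a connected graph ${\cal G}=\{{\cal V},{\cal E}\}$ on $N\ge2$ buses, with parallel lines allowed. Each line $e=(u,v)$ has a fixed orientation and a susceptance $b_e>0$. For $z\in\R^N$ we write $(\nabla z)_e=z_u-z_v$. Let $L$ be the susceptance-weighted Laplacian, $L^+$ its pseudo-inverse, and $\Pi=\mathbb{I}-\mathbf{1}\mathbf{1}^T/N$. The effective inverse susceptance between buses $i\ne j$ is $R_{ij}=L^+_{ii}+L^+_{jj}-2L^+_{ij}$. It satisfies Dirichlet's principle
\begin{equation}
1/R_{ij}=\min\{z^TLz:\ z_i-z_j=1\}. \label{dirichlet}
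\end{equation}

Bus $i$ has voltage $V_i=e^{\jj\theta_i}$, where $\jj^2=-1$, and frequency deviation $\omega_i$. Angles are taken modulo $2\pi$, and $\theta_{ij}$ denotes the representative of $\theta_i-\theta_j$ in $(-\pi,\pi]$. With $U(\theta)=\sum_{e=(u,v)}b_e(1-\cos\theta_{uv})$, the power leaving bus $i$ is $F_i=\partial U/\partial\theta_i$.

\textbf{Assumption 1}: Lines are lossless, voltage magnitudes are fixed, and nominal net injections are zero. Every bus has inertia $M_i>0$, the same damping $D>0$, and an independent white-noise disturbance of the same intensity $\sigma^2>0$.

This assumption is in force throughout. Let $M=\operatorname{diag}(M_i)$ and let $W$ be a standard Brownian motion in $\R^N$. The swing equations and their linearization are
\begin{align}
\dot\theta&=\omega, & M\,d\omega&=-(D\omega+F(\theta))\,dt+\sigma\,dW, \label{nl}\\
\dot\phi&=\nu, & M\,d\nu&=-(D\nu+L\phi)\,dt+\sigma\,dW. \label{lin}
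\end{align}
Put $T=\sigma^2/(2D)$. Eq.~\eqref{nl} is a Langevin equation, and we use two standard facts about it \cite[Sec.~2.2]{lrs}. Its unique stationary law has density proportional to
\begin{equation}
\exp\left(-\frac{\omega^TM\omega/2+U(\theta)}{T}\right). \label{gibbs}
\end{equation}
Also, the stationary process $(\theta_t,\omega_t)_{t\in\R}$ has the same law as $(\theta_{-t},-\omega_{-t})_{t\in\R}$.

All expectations are taken in steady state. This means that $(\theta,\omega)$ is the stationary process and $(\Pi\phi,\nu)$ is the stationary response of Eq.~\eqref{lin} to the \emph{same} $W$. The covariance of $\Pi\phi$ is $TL^+$. Both $\nu$ and $\omega$ have covariance $TM^{-1}$. We write $\|X\|=(\E|X|^2)^{1/2}$ for a random vector $X$, and define
\[
\rho_{ij}=\E(\phi_i-\phi_j)^2=TR_{ij},\qquad \eps=\max_{i\ne j}\rho_{ij},\qquad m_{ij}=\E\cos\theta_{ij}.
\]

\subsection{Control Goals}
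Fix weights $w_{ij}\ge0$ and $s_i\ge0$. Let $L_w$ be the Laplacian of the $w_{ij}$ and $S=\operatorname{diag}(s_i)$. The $\Ht$ cost of \cite{deka}, that is, the squared $\Ht$ norm, is
\[
\Jl=\sum_{i<j}w_{ij}\rho_{ij}+\sum_is_i\E\nu_i^2=T\left(\Tr(L_wL^+)+\Tr(SM^{-1})\right).
\]
We compare it with the nonlinear cost and the tracking error,
\begin{align*}
\Jn&=\sum_{i<j}w_{ij}\E|V_i-V_j|^2+\sum_is_i\E\omega_i^2,\\
\Je&=\sum_{i<j}w_{ij}\E\big(\theta_{ij}-(\phi_i-\phi_j)\big)^2+\sum_is_i\E(\omega_i-\nu_i)^2.
\end{align*}
Note that $\E|V_i-V_j|^2=2(1-m_{ij})$.

We say that the weights have \textbf{spread} at most $\Gamma\ge1$ if there are $a_1,a_2,a_3\ge0$ with
\begin{equation}
a_1\Pi+a_2L\preceq L_w\preceq\Gamma(a_1\Pi+a_2L),\qquad a_3\mathbb{I}\preceq S\preceq\Gamma a_3\mathbb{I}. \label{spread}
\end{equation}
The four goals considered in \cite{deka} satisfy this as follows.
\begin{enumerate}
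\item \textbf{Frequency control} ($w_{ij}=0$, $s_i=1$): $\Gamma=1$.
\item \textbf{Consensus} ($w_{ij}=1$, $s_i=0$): $\Gamma=1$.
\item \textbf{Line loss} (line conductances $g_e>0$ as weights, $s_i=0$): $\Gamma=\max_e(g_e/b_e)/\min_e(g_e/b_e)$. As in \cite{gayme,deka}, losses are evaluated along the lossless dynamics.
\item \textbf{Ranked consensus} ($w_{ij}$ is the sum of the positive ranks of $i$ and $j$, $s_i=0$): $\Gamma$ is the ratio of the largest rank to the smallest.
\end{enumerate}

\section{Nonlinear Effective Susceptance}
\label{sec:static}
Let $J_e=b_e/T$. By Eq.~\eqref{gibbs}, the angles have density proportional to $\exp\sum_eJ_e\cos\theta_{uv}$. In this section we also allow self-loops, since we will merge buses. For $i\neq j$, let $p$ be the density of $\theta_{ij}$. It is smooth, positive and even. Define
\[
h=-(\log p)',\qquad C_{ij}=h'(0).
\]
Differentiating under the integral gives $Th(\delta)=\E[F_i\mid\theta_{ij}=\delta]$. Thus $Th$ is the mean power-angle curve of the noisy network between $i$ and $j$. Its slope $TC_{ij}$ is the nonlinear counterpart of $1/R_{ij}$. We first show that this slope controls the whole curve.

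\begin{lem}\label{lem:curve}
On every connected graph, $C_{ij}\ge0$ and
\[
C_{ij}\sin\delta\le h(\delta)\le2C_{ij}\tan(\delta/2),\qquad 0\le\delta<\pi .
\]
\end{lem}
\begin{proof}
A polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. Differentiating a stable polynomial, or setting one variable to $0$, gives a stable polynomial or the zero polynomial \cite[Lemma~2.4]{wagner}. The same is therefore true of extracting the coefficient of a power of one variable.

Self-loops do not affect $p$, so discard them. For an integer $n>\max_eJ_e$, replace each factor $e^{J_e\cos\theta_{uv}}$ by $(1+\frac{J_e}{n}\cos\theta_{uv})^n$, and let $p_n,h_n$ be the resulting functions. Choose $\gamma_e\in(0,1)$ with $2\gamma_e/(1+\gamma_e^2)=J_e/n$. Since
\[
(V_u+\gamma_eV_v)(V_v+\gamma_eV_u)=V_uV_v(1+\gamma_e^2+2\gamma_e\cos\theta_{uv}),
\]
the new density is proportional to $P(V)\prod_vV_v^{-n\deg v}$, where
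\[
P(V)=\prod_{e=(u,v)}(V_u+\gamma_eV_v)^n(V_v+\gamma_eV_u)^n
\]
is homogeneous and stable. Integrating over $\theta_v$ extracts the coefficient of $V_v^{n\deg v}$. Doing this for all $v\ne i,j$ leaves a homogeneous polynomial $P_0(V_i,V_j)$. It is nonzero because $p_n>0$, so it is stable.

Every complex number outside $(-\infty,0]$ is a ratio of two points of the open upper half-plane. Hence the roots of $P_0(\cdot,1)$ have the form $-t_l$ with $t_l\ge0$. Taking absolute values,
\[
p_n(\delta)\propto\prod_l|e^{\jj\delta}+t_l|\propto\prod_l\big(1-q_l(1-\cos\delta)\big)^{1/2},\qquad q_l=\frac{2t_l}{(1+t_l)^2}\in[0,\tfrac12].
\]
It follows that
\[
h_n(\delta)=\frac12\sum_l\frac{q_l\sin\delta}{1-q_l(1-\cos\delta)},\qquad h_n'(0)=\frac12\sum_lq_l .
\]
Each denominator lies between $\cos^2(\delta/2)$ and $1$, which proves the claim for $h_n$. As $n\to\infty$, $p_n$ and its derivatives converge uniformly to $p$ and its derivatives, so the claim holds for $h$.
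\end{proof}

A single line with $J_e=c$ has angle density proportional to $e^{c\cos\delta}$, the von Mises law. Let $\Phi(c)=I_1(c)/I_0(c)$ be its mean cosine, where $I_0,I_1$ are modified Bessel functions. Bounds on this ratio are classical \cite{amos}; we include a proof of the one we need.

\begin{lem}\label{lem:moments}
Write $C=C_{ij}$. On every connected graph:
\begin{enumerate}
\item[(a)] $1/(2C+1)\le1-m_{ij}\le1-\Phi(C)$.
\item[(b)] If $C\ge2$, then $1-m_{ij}<1/(2C-1)$.
\item[(c)] $\mathbb{P}(1-\cos\theta_{ij}\ge t)\le e^{-Ct}$ for $t\ge0$. Hence $\E(1-\cos\theta_{ij})^k\le k!/C^k$ for integers $k\ge1$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Integration by parts and Lemma~\ref{lem:curve} give
$m_{ij}=\E[h(\theta_{ij})\sin\theta_{ij}]\le2C(1-m_{ij})$, which is the lower bound. The same lemma shows that $p(\delta)e^{-C\cos\delta}$ is nonincreasing on $[0,\pi]$. So $|\theta_{ij}|$ is stochastically smaller than the absolute value of a von Mises angle with parameter $C$. This gives the upper bound, and reduces (b) and (c) to the von Mises law.

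(b) We show that $\Phi(c)>1-1/(2c-1)$ for $c\ge2$. The power series give $I_1(2)>1.58$ and $I_0(2)<2.3$, so this holds at $c=2$. Suppose that equality first occurs at some $c>2$, and put $t=2c-1>3$. The identity $\Phi'=1-\Phi/c-\Phi^2$ shows that the difference of the two sides has derivative
\[
\frac{4}{t(t+1)}-\frac{3}{t^2}=\frac{t-3}{t^2(t+1)}>0
\]
at that point. This is impossible at the first zero of a positive function.

(c) Under the von Mises law, $y=1-\cos\delta$ has density proportional to $e^{-Cy}f(y)$, where $f(y)=(y(2-y))^{-1/2}$ on $(0,2)$ and $f=0$ elsewhere. On $(0,2)$ the function $f$ is convex and symmetric about $1$. Hence $\int_t^{t+s}f\le\int_0^sf$ for all $s,t\ge0$. Since $e^{-Cy}$ is nonincreasing, it follows that
\[
\int_0^\infty e^{-Cy}f(t+y)\,dy\le\int_0^\infty e^{-Cy}f(y)\,dy .
\]
This is the tail bound, and integrating it gives the moments.
\end{proof}

\subsection{Phase shifts and line flows}
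It remains to compare $C_{ij}$ with $1/\rho_{ij}$. For $a\in\R^{\cal E}$, put $|a|_J^2=\sum_eJ_ea_e^2$ and define
\[
Z(a)=\int\exp\Big(\sum_eJ_e\cos(\theta_{uv}+a_e)\Big)d\theta,\qquad
K(a)=-\frac{d^2}{dt^2}\log Z(ta)\Big|_{t=0}.
\]
The linear counterpart of $K$ is $K_0(a)=\min_z|a+\nabla z|_J^2$. Shifting the angles shows that $K(a+\nabla z)=K(a)$.

Fix a reference bus $o$. Put $\psi_v=e^{\jj\theta_{vo}}$, $m_v=m_{vo}$ and $\chi_v=\psi_v-m_v$. The symmetry $\theta\mapsto-\theta$ gives $\E\chi=0$. For a complex vector $\xi$, let
\[
{\cal I}_a(\xi)=\sum_{e=(u,v)}J_ea_e\im(\xi_u\bar\xi_v).
\]
Thus $T{\cal I}_a(\psi)$ is a weighted sum of line flows. Differentiating $Z$, and expanding $\psi=m+\chi$, give respectively
\begin{align}
K(a)&=\sum_eJ_ea_e^2m_{uv}-\E\,{\cal I}_a(\psi)^2, \label{Kformula}\\
{\cal I}_a(\psi)&={\cal I}_a(\chi)+\sum_eJ_ea_e\,(m_v\im\psi_u-m_u\im\psi_v). \label{split}
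\end{align}
The first inequality below is known; see for example \cite{lis}. The second is the main estimate of this paper.

\begin{lem}\label{lem:flow}
For every $a\in\R^{\cal E}$,
\[
\E\,{\cal I}_a(\psi)^2\le|a|_J^2,\qquad
\E\,{\cal I}_a(\chi)^2\le2\sum_eJ_ea_e^2\,(m_{uv}-m_um_v).
\]
\end{lem}
\begin{proof}
Write each cosine in $Z(ta)$ as a sum of two exponentials and expand the integrand in a power series. Every Fourier mode in $\theta$ has mean $0$ or $1$. So $Z(ta)$ is an absolutely convergent sum of terms $e^{\jj t\tau}$, with $\tau$ real and nonnegative coefficients. It is therefore maximal at $t=0$. Hence $K(a)\ge0$, and Eq.~\eqref{Kformula} gives the first inequality.

For the second, rotate all angles so that $\theta_o=0$. Let $\theta',\psi',\chi'$ be an independent copy and put $\xi^\pm=(\psi\pm\psi')/\sqrt2$. Define
\[
Z_2(t)=\iint\exp\Big(\sum_eJ_e\re\big[\xi_u^+\bar\xi_v^++e^{\jj ta_e}\xi_u^-\bar\xi_v^-\big]\Big)d\theta\,d\theta'.
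\]
At $t=0$ the integrand is proportional to the joint density of the two copies.

Following \cite{ginibre}, substitute $\theta_v=\alpha_v+\beta_v$ and $\theta_v'=\alpha_v-\beta_v$ for $v\ne o$, with $\alpha_o=\beta_o=0$. This map preserves the uniform measure on the torus. It gives $\xi_v^+=\sqrt2e^{\jj\alpha_v}\cos\beta_v$ and $\xi_v^-=\sqrt2\jj e^{\jj\alpha_v}\sin\beta_v$, so the exponent becomes
\[
2\sum_eJ_e\big[\cos\beta_u\cos\beta_v\cos(\alpha_u-\alpha_v)+\sin\beta_u\sin\beta_v\cos(\alpha_u-\alpha_v+ta_e)\big].
\]
Expand as before. The integral of $\cos^k\beta\sin^l\beta$ over the circle is zero unless $k$ and $l$ are both even, so it is always nonnegative. The factors at $o$ are $0$ or $1$. Thus $Z_2$ is also a nonnegative combination of terms $e^{\jj t\tau}$, and $Z_2''(0)\le0$. Since $\xi^-=(\chi-\chi')/\sqrt2$, this reads
\[
\E\,{\cal I}_a(\xi^-)^2\le\sum_eJ_ea_e^2\,\E\re(\xi_u^-\bar\xi_v^-)=\sum_eJ_ea_e^2\,(m_{uv}-m_um_v).
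\]

Finally, $2{\cal I}_a(\xi^-)$ is the sum of ${\cal I}_a(\chi)$, ${\cal I}_a(\chi')$ and a term that is real-bilinear in $(\chi,\chi')$. These three terms are orthogonal, because the copies are independent, $\E\chi=0$, and $\E\,{\cal I}_a(\chi)=0$ by symmetry. Hence $\E\,{\cal I}_a(\chi)^2\le2\,\E\,{\cal I}_a(\xi^-)^2$.
\end{proof}

\begin{lem}\label{lem:stiff}
Always $K(a)\le K_0(a)$. If $m_v\ge1-\eta$ for all $v$, where $0\le\eta\le1/4$, then $K(a)\ge(1-4\eta)K_0(a)$.
\end{lem}
\begin{proof}
Both $K$ and $K_0$ are unchanged when $\nabla z$ is added to $a$. The upper bound therefore follows from Eq.~\eqref{Kformula}.

For the lower bound, add to $a$ the gradient that minimizes $\sum_eJ_em_um_va_e^2$. Then $\sum_eJ_em_um_va_e(\nabla z)_e=0$ for every $z$. Taking $z_v=\im\psi_v/m_v$ shows that the last sum in Eq.~\eqref{split} vanishes, so ${\cal I}_a(\psi)={\cal I}_a(\chi)$. Eq.~\eqref{Kformula} and Lemma~\ref{lem:flow} now give
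\[
K(a)\ge\sum_eJ_ea_e^2\,(2m_um_v-m_{uv})\ge\big(2(1-\eta)^2-1\big)|a|_J^2\ge(1-4\eta)K_0(a).\qedhere
\]
\end{proof}

Lemma~\ref{lem:stiff} says that a grid whose angles are aligned on average has nearly its linear susceptance. Lemma~\ref{lem:moments} says that large susceptance aligns the angles. We combine the two by raising the noise continuously from zero.

\begin{thm}\label{thm:static}
Under Assumption 1, every connected grid satisfies
\begin{equation}
\E|V_i-V_j|^2\ge\frac{\rho_{ij}}{1+\rho_{ij}/2}\qquad(i\ne j). \label{lower}
\end{equation}
If $\eps\le1/9$, then for all $i\ne j$ and $0\le\delta\le\pi$ we also have
\begin{gather}
m_{ij}\ge1-\eps,\qquad\frac{1-4\eps}{\rho_{ij}}\le C_{ij}\le\frac1{\rho_{ij}},\qquad\E|V_i-V_j|^2\le(1+9\eps)\rho_{ij}, \label{upper}\\
\mathbb{P}(|\theta_{ij}|\ge\delta)\le\exp\left(-\frac{(1-4\eps)(1-\cos\delta)}{\rho_{ij}}\right). \label{tail}
\end{gather}
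In particular, if $\eps\le1/9$, then for all nonnegative weights
\begin{equation}
\frac{\Jl}{1+\eps/2}\le\Jn\le(1+9\eps)\Jl. \label{costs}
\end{equation}
\end{thm}
\begin{proof}
Let $\mathbf{1}_i$ be the indicator vector of bus $i$ and put $a=\nabla\mathbf{1}_i$. Merge $i$ and $j$, keeping all lines. Substituting $\theta_i=\theta_j+\delta$ shows that $p(\delta)$ is proportional to $Z(\delta a)$ computed in the merged graph. With Eq.~\eqref{dirichlet}, this gives
\begin{equation}
C_{ij}=K(a),\qquad1/\rho_{ij}=K_0(a)\qquad\text{($K,K_0$ of the merged graph).} \label{merge}
\end{equation}
So $C_{ij}\le1/\rho_{ij}$ by Lemma~\ref{lem:stiff}, and Lemma~\ref{lem:moments}(a) gives Eq.~\eqref{lower}.

Now let $\eps\le1/9$. Let $\cal F$ be the finite family consisting of $\cal G$ and all graphs obtained from it by merging buses. By Eq.~\eqref{dirichlet}, merging does not increase any effective inverse susceptance. For $0<\tau\le T$, let $\eta(\tau)$ be the largest value of $1-m_{ij}$ over all graphs in $\cal F$ and all pairs of their buses, when $T$ is replaced by $\tau$. The function $\eta$ is continuous. It tends to $0$ with $\tau$, because on a connected graph $U$ vanishes only when all angles agree.

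Suppose that $\eta(\tau)\le1/9$, and take two distinct buses of a graph in $\cal F$. Merging them gives another member of $\cal F$. Lemma~\ref{lem:stiff} and Eq.~\eqref{merge} then give $C_{ij}\ge5/(9\eps)\ge5$. By Lemma~\ref{lem:moments}(b),
\[
1-m_{ij}<\frac{\eps}{10/9-\eps}\le\eps .
\]
Thus $\eta(\tau)\le1/9$ implies $\eta(\tau)<\eps\le1/9$. In particular $\eta$ never equals $1/9$. By continuity it stays below $1/9$, and so $\eta(T)<\eps$.

This proves $m_{ij}\ge1-\eps$. Lemma~\ref{lem:stiff} and Eq.~\eqref{merge} then give $C_{ij}\ge(1-4\eps)/\rho_{ij}$. By Lemma~\ref{lem:moments}(b),
\[
2(1-m_{ij})\le\frac{1}{C_{ij}-1/2}\le\frac{\rho_{ij}}{1-9\eps/2}\le(1+9\eps)\rho_{ij}.
\]
Eq.~\eqref{tail} follows from Lemma~\ref{lem:moments}(c). Eq.~\eqref{costs} follows by summation, since the frequency terms of the two costs are equal.
\end{proof}

The lower bound \eqref{lower} belongs to the classical family of spin-wave estimates \cite{mcbryan}. The substance of the theorem is the matching upper bound.

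\section{Tracking of Trajectories}
\label{sec:track}
Two systems can have equal variances while their trajectories are unrelated. We now compare the trajectories of Eqs.~\eqref{nl} and \eqref{lin}. Throughout this section $\eps\le1/9$, so that $m_{ij}\ge1-\eps\ge8/9$ and $C_{ij}\ge5/(9\rho_{ij})$.

Let $M_{\max}$ be the largest inertia and $\lambda_{\max}$ the largest eigenvalue of $L$. Define the \textbf{quality factor}
\[
Q=\sqrt{M_{\max}\lambda_{\max}}\,/D .
\]
Since $\lambda_{\max}$ is at most twice the largest total susceptance at one bus, $Q$ is bounded in terms of single-bus parameters.

\textbf{Reformulation}: Angles occasionally slip by a full turn, so they are unsuitable as linear states. We use instead
\[
x_v=\frac1N\sum_{o\in{\cal V}}\frac{\sin\theta_{vo}}{m_{vo}},
\]
which satisfies $\mathbf{1}^Tx=0$. Put $\kappa_{vo}=\cos\theta_{vo}/m_{vo}-1$, and define a symmetric matrix $B=B(\theta)$ by
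\[
(Bz)_v=\frac1N\sum_{o}\kappa_{vo}(z_v-z_o).
\]
With $r=B\omega$ and $\zeta=F-Lx$, Eq.~\eqref{nl} gives exactly
\begin{equation}
\dot x=\Pi\omega+r,\qquad M\,d\omega=-(D\omega+Lx+\zeta)\,dt+\sigma\,dW. \label{exact}
\end{equation}
This is the linear system with two additional inputs $r$ and $\zeta$, both orthogonal to $\mathbf{1}$.

\begin{lem}\label{lem:coord}
For every deterministic $z\in\R^N$ and all $i\ne j$:
\begin{enumerate}
\item[(a)] $\E|Bz|^2\le2\eps|z|^2$.
\item[(b)] $\E(z^T\zeta)^2\le12\,\eps T\,z^TLz$.
\item[(c)] $\|\theta_{ij}-(x_i-x_j)\|\le11\sqrt{\eps\rho_{ij}}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $\kappa_{vv}=0$. For $v\ne o$, Lemma~\ref{lem:moments}(c) gives
\[
\E\kappa_{vo}^2\le\frac{\E(1-\cos\theta_{vo})^2}{m_{vo}^2}\le2\Big(\frac95\Big)^2\Big(\frac98\Big)^2\eps^2\le\eps .
\]
By the Cauchy--Schwarz inequality, $\E|Bz|^2\le\frac\eps N\sum_{v,o}(z_v-z_o)^2\le2\eps|z|^2$.

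(b) The vector $x$ is the average over reference buses $o$ of the vectors $x^o$ with entries $\im\psi_v/m_v$. By convexity it suffices to treat $\zeta^o=F-Lx^o$. Put $a_e=(\nabla z)_e/(m_um_v)$. We have $z^TF=T{\cal I}_{\nabla z}(\psi)$, and Eq.~\eqref{split} gives $z^TLx^o=T({\cal I}_a(\psi)-{\cal I}_a(\chi))$. Hence
\[
z^T\zeta^o=T\big({\cal I}_{\nabla z-a}(\psi)+{\cal I}_a(\chi)\big).
\]
Since $0\le1-m_um_v\le2\eps$, we have $|\nabla z-a|_J\le2\eps|a|_J$ and $m_{uv}-m_um_v\le2\eps$. Lemma~\ref{lem:flow} yields
\[
\|z^T\zeta^o\|\le T(2\eps+2\sqrt\eps)\,|a|_J\le\frac83\Big(\frac98\Big)^2\sqrt\eps\;T|\nabla z|_J .
\]
The claim follows because $T^2|\nabla z|_J^2=Tz^TLz$ and $(27/8)^2<12$.

(c) Take $z=L^+(\mathbf{1}_i-\mathbf{1}_j)$ and $Y=z^TF$. Then $Y-(x_i-x_j)=z^T\zeta$, which has mean square at most $12\eps\rho_{ij}$.

Lemma~\ref{lem:flow} gives $\E Y^2\le\rho_{ij}$. Integration by parts in Eq.~\eqref{gibbs} gives
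\[
\E[Y\sin\theta_{ij}]=T(z_i-z_j)m_{ij}\ge(1-\eps)\rho_{ij}.
\]
Also $\E\sin^2\theta_{ij}\le2(1-m_{ij})\le(1+9\eps)\rho_{ij}$. Expanding the square, $\E(Y-\sin\theta_{ij})^2\le11\eps\rho_{ij}$.

On $[-\pi,\pi]$ we have $|\delta-\sin\delta|\le|\delta|^3/6$ and $\delta^2\le\frac{\pi^2}2(1-\cos\delta)$. Lemma~\ref{lem:moments}(c) therefore gives
\[
\E(\theta_{ij}-\sin\theta_{ij})^2\le\frac{(\pi^2/2)^3}{6\,C_{ij}^3}\le117\rho_{ij}^3\le13\eps\rho_{ij}.
\]
The triangle inequality and $\sqrt{11}+\sqrt{12}+\sqrt{13}<11$ finish the proof.
\end{proof}

A variance bound on $r$ is not enough, because the slow modes of a large grid integrate this input over long times. The next lemma shows that $r$ acts on any linear filter no more strongly than a weak white noise. We write $H*r$ for the stationary output of a filter $H$.

\begin{lem}\label{lem:filter}
For every real, rational, strictly proper and stable transfer matrix $H$,
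\[
\|H*r\|\le\sqrt{2\eps}\,\frac\sigma D\,\|H\|_{\Ht}.
\]
\end{lem}
\begin{proof}
We use a forward-backward decomposition as in \cite{lyonszheng}. Define $\widehat W$ by $\sigma\,d\widehat W=\sigma\,dW-2D\omega\,dt$. Substitution in Eq.~\eqref{nl} shows that $(\theta_{-t},-\omega_{-t})$ solves that equation with driving term $-\widehat W_{-t}$. The reversed process has the same law as the original, and the increments of the driving term are determined by the path. Hence $-\widehat W_{-t}$ is a Brownian motion for the filtration of the reversed process.

Let $y(t)\in\R^N$ be deterministic and smooth on a compact interval. Since $B$ is symmetric,
\[
\int y^Tr\,dt=\frac\sigma{2D}\left(\int(By)^TdW-\int(By)^Td\widehat W\right).
\]
The integrand $B(\theta_t)y(t)$ is continuously differentiable in $t$, and it is adapted in both directions of time. Each integral is thus defined pathwise and equals the It\^o integral in its own direction. The It\^o isometry and Lemma~\ref{lem:coord}(a) give
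\[
\E\Big(\int y^Tr\,dt\Big)^2\le2\eps\,\frac{\sigma^2}{D^2}\int|y|^2dt .
\]
Apply this to each row of the time-reversed impulse response of $H$ on $[-\tau,0]$, sum over the rows, and let $\tau\to\infty$.
\end{proof}

Let $G(s)=(s^2M+sD\,\mathbb{I}+L)^{-1}$. The unforced linear system in the states $(\Pi\phi,\nu)$ is asymptotically stable, by LaSalle's principle applied to its energy. So $\Pi G$ and $sG$ are stable and strictly proper. So is $GL=(\Pi G)^TL$.

\begin{lem}\label{lem:gain}
On the imaginary axis, the operator norms of $sG$, $GL$ and $L^{1/2}GL^{1/2}$ are at most $1/D$, $2+Q$ and $1+Q$, respectively.
\end{lem}
\begin{proof}
By continuity we may take $s=\jj\Omega$ with $\Omega\ne0$. Put $q_1=|\Omega|M_{\max}/D$ and $q_2=\lambda_{\max}/(|\Omega|D)$. Since $q_1q_2=Q^2$, one of the two is at most $Q$.

We have $\im(\xi^*G^{-1}\xi)=\Omega D|\xi|^2$, so the norm of $G$ is at most $1/(|\Omega|D)$. This proves the first bound. It also shows that the other two norms are at most $q_2$.

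The identity $GL=\mathbb{I}-G(s^2M+sD\,\mathbb{I})$ bounds the norm of $GL$ by $2+q_1$. For the last matrix, let $\xi=GL^{1/2}f$ with $|f|=1$, and put $\ell=|L^{1/2}\xi|$. Then $|\xi^*G^{-1}\xi|\le\ell$. The imaginary part gives $|\Omega|D|\xi|^2\le\ell$. The real part gives $\ell^2\le\ell+\Omega^2M_{\max}|\xi|^2\le(1+q_1)\ell$. So this norm is at most $1+q_1$.
\end{proof}

\begin{thm}\label{thm:track}
Under Assumption 1, let $\eps\le1/9$ and let the weights have spread at most $\Gamma$. Then, on every connected grid,
\[
\Je\le\Gamma\,(20+6Q)^2\,\eps\;\Jl .
\]
\end{thm}
\begin{proof}
Put $\tilde x=x-\Pi\phi$ and $\tilde\omega=\omega-\nu$. Subtracting Eq.~\eqref{lin} from Eq.~\eqref{exact} removes the noise:
\[
\dot{\tilde x}=\Pi\tilde\omega+r,\qquad M\dot{\tilde\omega}=-D\tilde\omega-L\tilde x-\zeta .
\]
This is a stable linear system, and its states and inputs are stationary with finite second moments. Therefore
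\begin{equation}
\tilde x=\big(\Pi G\,(sM+D\,\mathbb{I})\big)*r-(\Pi G)*\zeta,\qquad
\tilde\omega=-(GL)*r-(sG)*\zeta. \label{errors}
\end{equation}
By the spectral representation, a stable filter multiplies the norm $\|\cdot\|$ of a stationary input by at most its largest operator norm on the imaginary axis. We combine this fact with Lemma~\ref{lem:gain} and with $\E\zeta\zeta^T\preceq12\eps TL$, which restates Lemma~\ref{lem:coord}(b).

\emph{Angles.} Let $A$ be $\Pi$ or $L$, and put $c_A=T\Tr(AL^+)$. Since $\zeta\perp\mathbf{1}$,
\[
(\Pi G)*\zeta=(\Pi GL)*(L^+\zeta),\qquad(L^{1/2}G)*\zeta=(L^{1/2}GL^{1/2})*\big((L^+)^{1/2}\zeta\big).
\]
The inputs on the right have mean square at most $12\eps c_\Pi$ and $12\eps c_L$. So in both cases
\begin{equation}
\|(A^{1/2}G)*\zeta\|\le(2+Q)\sqrt{12\eps c_A}. \label{zetapart}
\end{equation}

For the input $r$, we use the linear covariances and the symmetry of $G$:
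\[
\sigma^2\|A^{1/2}G\|_{\Ht}^2=c_A,\qquad\sigma^2\|sGM\|_{\Ht}^2=\E|M\nu|^2=T\Tr M .
\]
Let $\lambda_A$ be the largest eigenvalue of $A$. For both choices of $A$ we have $\Tr(AL^+)\ge(N-1)\lambda_A/\lambda_{\max}$. Hence $\lambda_AT\Tr M/D^2\le2Q^2c_A$, and Lemma~\ref{lem:filter} gives
\begin{equation}
\big\|\big(A^{1/2}G\,(sM+D\,\mathbb{I})\big)*r\big\|\le(1+\sqrt2\,Q)\sqrt{2\eps c_A}. \label{rpart}
\end{equation}
Adding Eqs.~\eqref{zetapart} and \eqref{rpart}, we obtain $\|A^{1/2}\tilde x\|\le(9+6Q)\sqrt{\eps c_A}$. By Eq.~\eqref{spread},
\[
\E\,\tilde x^TL_w\tilde x\le\Gamma(9+6Q)^2\,\eps T\Tr(L_wL^+).
\]
Now $\theta_{ij}-(\phi_i-\phi_j)$ is the sum of $\theta_{ij}-(x_i-x_j)$ and $\tilde x_i-\tilde x_j$. By Lemma~\ref{lem:coord}(c) and the triangle inequality, the angle part of $\Je$ is at most $\Gamma(20+6Q)^2\eps T\Tr(L_wL^+)$.

\emph{Frequencies.} Put $c_\omega=T\Tr M^{-1}$. At a fixed time, $\omega$ is independent of $\theta$, so Lemma~\ref{lem:coord}(a) gives $\|r\|^2\le2\eps c_\omega$. Also
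\[
\|\zeta\|^2/D^2\le12\eps TN\lambda_{\max}/D^2\le12\eps Q^2c_\omega .
\]
Eq.~\eqref{errors} then gives
\[
\|\tilde\omega\|\le\big(\sqrt2(2+Q)+\sqrt{12}\,Q\big)\sqrt{\eps c_\omega}\le(3+5Q)\sqrt{\eps c_\omega}.
\]
By Eq.~\eqref{spread}, the frequency part of $\Je$ is at most $\Gamma(3+5Q)^2\eps T\Tr(SM^{-1})$. Adding the two parts proves the theorem.
\end{proof}

The bound is informative when $\eps$ is small compared with $\Gamma^{-1}(20+6Q)^{-2}$; we have not optimized the constants. It is not conditioned on the grid remaining near the flat state. Pole slips and visits to other equilibria are included in the expectation.

\section{Optimal Topology Design with Nonlinear Flows}
\label{sec:design}
\textbf{Topology Design Problem}: As in \cite{deka}, we are given candidate lines ${\cal E}^{full}$ and a budget $k\ge N-1$, and must select a connected spanning set of $k$ lines. We now wish to minimize $\Jn$.

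Fix $\eps_0\le1/9$, and call a topology \emph{coherent} if its value of $\eps$ is at most $\eps_0$. This can be checked from $L^+$ in $O(N^3)$ operations. It is also implied by a condition on the nonlinear grid: by Eq.~\eqref{lower}, a topology is coherent whenever $\E|V_i-V_j|^2\le\eps_0/(1+\eps_0/2)$ for all pairs.

\begin{thm}\label{thm:design}
Under Assumption 1, let $\cal E$ and ${\cal E}'$ be coherent topologies, radial or meshed. For any nonnegative weights, $\Jl({\cal E})\le\alpha\Jl({\cal E}')$ implies
\[
\Jn({\cal E})\le\alpha(1+10\eps_0)\,\Jn({\cal E}').
\]
\end{thm}
\begin{proof}
Apply Eq.~\eqref{costs} to both topologies, and use $(1+9\eps_0)(1+\eps_0/2)\le1+10\eps_0$.
\end{proof}

For example, if an exact method \cite{bhela1,bhela2} returns a coherent topology, that topology is within $1+10\eps_0$ of the best coherent one for the nonlinear dynamics. One might expect it to be enough that the predicted variances are small on every line and on the pairs in the objective. The next result shows that it is not. Its mechanism, the loss of phase information along long paths, is familiar from spin models on trees \cite{pemantle}.

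\begin{thm}\label{thm:fail}
There is a sequence of design instances satisfying Assumption 1, with a single weighted pair $(i,j)$, in which:
\begin{enumerate}
\item[(a)] In the unique $\Ht$-optimal topology, $\rho_{ij}$ and the largest $\rho_{uv}$ over its lines tend to $0$, while $\E|V_i-V_j|^2\to2$.
\item[(b)] In another feasible topology, $\E|V_i-V_j|^2\to0$.
\end{enumerate}
For the consensus objective, too, the nonlinear cost of the $\Ht$-optimal topology can exceed the minimum by an arbitrarily large factor.
\end{thm}
\begin{proof}
Take $T=1$ and an integer $\Lambda\ge4$. Join $i$ and $j$ by $\Lambda^2$ internally disjoint paths, each with $\Lambda^2$ lines of susceptance $\Lambda$. Also include $\Lambda^2$ direct lines of susceptance $1/(2\Lambda)$. Let $k=\Lambda^4$.

A connected topology omits at most one line from each path. So a feasible topology has $q$ broken paths and $q$ direct lines for some $q$, and
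\[
1/R_{ij}=(\Lambda^2-q)/\Lambda+q/(2\Lambda).
\]
The linear optimum is $q=0$. There $\rho_{ij}=1/\Lambda$, and every line has $\rho_{uv}\le1/\Lambda$.

On a single path, the line angles are independent von Mises variables. Let $C'$ be the value of $C_{ij}$ for that path alone. Applying Lemma~\ref{lem:moments}(a) to the path and to one line gives
\[
\Phi(C')\le\Phi(\Lambda)^{\Lambda^2}\le\Big(1-\frac1{2\Lambda+1}\Big)^{\Lambda^2}\le e^{-\Lambda/3}.
\]
Since $\Phi$ is increasing and $\Phi(c)\sim c/2$ near $0$, we get $C'=O(e^{-\Lambda/3})$. The densities of parallel paths multiply, so at $q=0$ we have $C_{ij}=\Lambda^2C'\to0$. Lemma~\ref{lem:moments}(a) gives $m_{ij}\to0$, which proves (a).

At $q=\Lambda^2$ all paths are broken, and $\theta_{ij}$ is von Mises with parameter $\Lambda/2$. Lemma~\ref{lem:moments}(b) gives $\E|V_i-V_j|^2\le2/(\Lambda-1)$, which proves (b).

For consensus, fix $\Lambda$, attach $n$ leaves to each of $i$ and $j$ by lines of susceptance $n$, and increase $k$ by $2n$. Every feasible topology contains these lines, and their angles have mean square $O(1/n)$ in both models. As $n\to\infty$, $\Jl/n^2$ and $\Jn/n^2$ tend to the two costs of the pair $(i,j)$, for each of the finitely many choices of the other lines. So for large $n$ the linear optimum still has $q=0$, and the claim follows from (a) and (b).
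\end{proof}

\section{Analytical Test Cases}
\label{sec:examples}
Three examples show which features of the bounds are necessary.

\textbf{Order of the cost error}: For two buses, $\E|V_1-V_2|^2=2(1-\Phi(1/\eps))=\eps+\eps^2/4+O(\eps^3)$. The upper bound in Eq.~\eqref{costs} therefore has the correct order in $\eps$.

\textbf{The threshold on $\eps$}: If $1/9$ is replaced by any number larger than $1$, then $\Jn/\Jl$ is unbounded. Take $T=1$ and $0<c<2\le\Lambda$. Form a complete graph on $n$ buses with susceptances $c/n$. Join two more buses $i,j$ to each of these by lines of susceptance $\Lambda/n$. Spreading a unit flow evenly over two-line paths shows that $\eps\le2/c$, and $\rho_{ij}=2/\Lambda$ by symmetry.

Let $\bar V_n$ be the mean voltage of the $n$ buses. The angle density is proportional to $\exp(cn|\bar V_n|^2/2)$ times a factor between $e^{-2\Lambda}$ and $e^{2\Lambda}$. For independent uniform angles, $I_0(t)\le e^{t^2/4}$ shows that the large-deviation rate of $\bar V_n$ at a point $y$ is at least $|y|^2$. Since $c<2$, it follows that $\bar V_n\to0$ in probability. Given the other angles, $V_i$ and $V_j$ are independent von Mises variables with parameter $\Lambda|\bar V_n|$. Hence $\E|V_i-V_j|^2/\rho_{ij}\to\Lambda$, and $\Lambda$ is arbitrary.

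\textbf{The quality factor}: Some dependence on $Q$ is necessary in Theorem~\ref{thm:track}. Take two buses of equal inertia, fix $T$ and the line, and let $D\to0$. Put $X=\theta_{12}$ and $Y=\phi_1-\phi_2$. The laws of $(X,\dot X)$ and $(Y,\dot Y)$ do not depend on $D$, so their joint laws are tight. Any limit is invariant under the product of the undamped pendulum flow and a harmonic oscillator, whose frequency we call $\Omega_0$.

Under such a limit, $\E[Y+\jj\dot Y/\Omega_0\mid X,\dot X]$ is multiplied by $e^{-\jj\Omega_0t}$ along the pendulum flow. It therefore vanishes on almost every orbit whose period is not a multiple of $2\pi/\Omega_0$. The period is strictly monotone in the energy on each side of the separatrix, so the remaining orbits have measure zero. Thus $\E XY\to0$, and $\liminf\E(X-Y)^2\ge\rho_{12}$, however small $\eps$ is. The costs still agree as in Theorem~\ref{thm:static}, while the trajectories become uncorrelated.

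\section{Conclusions and Future Work}
\label{sec:conc}
For lossless, unloaded grids with fixed voltages and uniform damping and noise, the largest predicted angle variance $\eps$ controls the error of the linear swing model. When $\eps\le1/9$, the $\Ht$ cost has relative error $O(\eps)$ for all weights. Trajectories agree to relative mean-square error $O(\eps)$ when the quality factor and the spread of the weights are bounded. The number of buses and the cycle structure enter only through these parameters. This justifies $\Ht$-based design among coherent topologies, and Theorem~\ref{thm:fail} shows that some such restriction is needed.

Our results do not cover nonzero nominal injections or unequal ratios of noise intensity to damping. In both cases the stationary law \eqref{gibbs} is lost, and extending the bounds to them is the main open problem. We also do not know whether the factor $\Gamma$ in Theorem~\ref{thm:track} can be removed, which would give a tracking bound for each individual pair of buses.

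\end{document}
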